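\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Instance-Optimal Policy Learning with a Generative Model,\\ Almost Down to the Sample Size Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how well a policy can be learned in a given discounted Markov decision process (MDP) from $N$ simulator samples per state-action pair. Planning in the empirical model is known to be optimal in the worst case once $N$ exceeds the effective horizon $H$, up to logarithmic factors. We ask for optimality on every instance. Our competitor is told the MDP in advance. It only has to tolerate changes to each state-action pair, including rare payoffs, that are too small to be reliably detected from that pair's samples. We show that empirical planning can fail to match this competitor even with about $\sqrt H$ times as many samples. We then give an algorithm, \emph{residual planning}, that matches it on every MDP with polylogarithmically more samples, provided that $N\ge\widetilde\Omega(H^{1+\nu})$ for an arbitrary fixed $\nu>0$. The error bound has no additive lower-order term. It needs no gap, uniqueness or mixing assumption, and it allows far more states than samples per pair.
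\end{abstract}

\section{Introduction}

A generative model is the simplest setting in which to measure the statistical cost of reinforcement learning. The learner draws $N$ next states from every state-action pair of an unknown MDP and must return a nearly optimal policy. The standard method, called the plug-in planner, estimates the transition kernel and solves the resulting empirical MDP.

The worst-case behavior of this method is now understood. Write $H=1/(1-\gamma)$, where $\gamma$ is the discount factor. Building on \cite{AMK,AKY}, Li, Wei, Chi and Chen \cite{LWCC} showed that two slight variants of it attain the minimax error $\widetilde O(\sqrt{H^3/N})$ for all $N\ge\widetilde\Omega(H)$. Zurek and Chen extended this to the unmodified planner \cite{ZC25} and then determined the logarithmic factor \cite{ZC26}.

\paragraph{Motivation: optimality on a given MDP.}
These results describe the trade-off between samples and accuracy on the hardest MDPs. A particular MDP may be much easier. Errors at different states may average out, errors shared by two actions cancel, and large gaps are harmless. One would like a single algorithm that benefits from all such effects, and that does so when $N$ is far too small to estimate even one row of the kernel.

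Instance-optimal guarantees are known for estimating value functions \cite{KPRWJ,KXWJ}. They do not answer this question, since a policy can be optimal when its values are estimated poorly. They also require larger samples than \cite{LWCC}.

\paragraph{Our contributions.}
We compare a learner with the minimax risk $\mathfrak R(\cM,N_0)$ for $N_0$ samples over a small neighborhood of the true MDP $\cM$.
\begin{itemize}
\item Residual planning with $\widetilde O(N_0+H^{1+\nu})$ samples per pair has error at most $\mathfrak R(\cM,N_0)$, for every $\cM$ and $N_0$ (Theorem~\ref{thm:main}). Instance optimality is therefore possible on almost the whole range of sample sizes on which \cite{LWCC} established worst-case optimality.
\item The plug-in planner does not have this property. It can lose a factor $\sqrt H$ in sample size, up to a logarithm (Theorem~\ref{thm:plugin}).
\end{itemize}

The proof cannot stop at a linear approximation. The second-order error of empirical planning can be of order $H^2/N$, which may exceed the local risk. We instead follow the sampling noise through many orders, using three ideas. First, a single linear map accounts for the response of the optimal value function to noise, up to an error controlled by the gaps. Second, a recursion on fresh samples turns the error of the planner into independent reward noise. Third, a random MDP in the neighborhood reproduces this noise, order by order, and forces the competitor to pay for it.

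\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Work & Output & Benchmark & Requirement (up to logarithms)\\
\midrule
\cite{AKY} & policy & worst case & $N\ge H^2$\\
\cite{LWCC,ZC25,ZC26} & policy & worst case & $N\ge H$\\
\cite{KXWJ} & $Q^\star$ & local, two-point & at least $N\ge H^2$; gap or Lipschitz condition\\
This paper & policy & local, row-wise & $N\ge H^{1+\nu}$\\
\bottomrule
\end{tabular}
\caption{Optimality guarantees with $N$ samples per state-action pair.}
\end{table}

\section{Problem formulation}

\paragraph{Models and background.}
An MDP $\cM=(P,r)$ has a finite state space $\cS$, a set $\cI$ of $n$ state-action pairs, known rewards $r\in[0,1]^{\cI}$, and a discount factor $\gamma\in(0,1)$. The available actions may depend on the state. The row $P_i$ is the law of the next state after the pair $i$. Policies are stationary and deterministic. We write $V^\pi$ and $V^\star$ for the value functions, fix an optimal policy $\pi^\star$, and set
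\[
\Reg_s(\pi)=V^\star(s)-V^\pi(s),\qquad \Reg(\pi)=\max_s\Reg_s(\pi).
\]
The same quantity in another model $\cM'$ is $\Reg_{\cM'}(\pi)$. The learner receives $N$ independent samples from each $P_i$.

\paragraph{The local minimax risk.}
For an integer $N_0\ge1$, let $\mathcal B(\cM,N_0)$ consist of the models obtained from $\cM$ by the following changes at each pair $i$.
\begin{enumerate}
\item The row $P_i$ is replaced by $P'_i$, where $\frac12P_i\le P_i'\le\frac32P_i$ and $\chi^2(P_i'\,\|\,P_i)\le1/N_0$.
\item Each transition from $i$ independently pays a bonus of $+H$ or $-H$, with unknown probabilities whose sum is at most $1/N_0$.
\end{enumerate}
A sample from such a model shows both the next state and the bonus. Define
\[
\mathfrak R(\cM,N_0)=\inf_{\widetilde\pi}\ \sup_{\cM'\in\mathcal B(\cM,N_0)}\E_{\cM'}\,\Reg_{\cM'}(\widetilde\pi).
\]
The infimum is over randomized algorithms with $N_0$ samples per pair. They may depend on $\cM$ and use unlimited computation.

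\begin{remark}
The bonuses stand for outcomes too rare to appear in the data, and some such allowance is necessary. Suppose one action has value $H/2$. Suppose a second has value $H/2+pH/8$, unless a failure occurs, which gives value zero. Consider two MDPs, with failure probabilities $0$ and $p$. Without bonuses, both have local risk zero, and their optimal actions differ. For $p\ll1/N$ no learner can distinguish them.
\end{remark}

\paragraph{Notation.}
Inequalities, absolute values, squares and square roots of vectors are entrywise, and $\circ$ is the entrywise product. The vector $g\in\mathbb R^{\cI}$ is standard Gaussian. The symbol $\lesssim$ hides factors that depend only on $\nu$.

\section{Instance-optimal planning in discounted MDPs}

\subsection{Algorithm: residual planning}

Fix $\nu\in(0,1]$ and put $K=\lceil12/\nu\rceil$. Split the samples into $2^{K+1}$ batches of equal size, discarding any remainder. Each empirical kernel $\widehat P$ below is built from an unused batch. For a reward vector $\rho\in\mathbb R^{\cI}$, define $\mathsf{Solve}_k(\rho)$ recursively.
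\begin{itemize}
\item $\mathsf{Solve}_0(\rho)$ returns the optimal value function and any optimal policy of $(\widehat P,\rho)$.
\item $\mathsf{Solve}_{k+1}(\rho)$ first obtains a value function $W$ from $\mathsf{Solve}_k(\rho)$. It then forms the residual reward
\[
\rho'(s,a)=\rho(s,a)+\gamma\widehat P_{s,a}W-W(s),
\]
computes $(W',\pi)=\mathsf{Solve}_k(\rho')$, and returns $(W+W',\pi)$.
\end{itemize}
The output $\widehat\pi$ is the policy returned by $\mathsf{Solve}_K(r)$. The algorithm solves $2^K$ empirical MDPs and has no parameter other than $\nu$.

\subsection{Theoretical guarantees}

\begin{theorem}[Residual planning]\label{thm:main}
For every $\nu\in(0,1]$ there is a constant $C$ with the following property. Let $\cM$ be any MDP, let $N_0\ge1$ and $\delta\in(0,1)$, and put $L=\log(8nN/\delta)$. If
\begin{equation}\label{eq:N}
N\ge(N_0+H^{1+\nu})\,L^{C},
\end{equation}
then with probability at least $1-\delta$,
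\[
\|V^\star-V^{\widehat\pi}\|_\infty\le\mathfrak R(\cM,N_0).
\]
\end{theorem}

\begin{theorem}[Plug-in planning]\label{thm:plugin}
There is a universal constant $C$ with the following property. Suppose $H\ge C$ and $N\ge N_0\ge2H\log(eN_0)$. Then there is an MDP $\cM$ with $3N+1$ states such that
\[
\mathfrak R(\cM,N_0)\le \frac{CH^{3/2}\sqrt{\log N_0}}{N_0},
\]
while the plug-in planner with $N$ samples per pair has error at least $H^2/(CN)$ with probability at least $1/2$.
\end{theorem}

\subsection{Comparisons with prior works and implications}

Theorem~\ref{thm:main} gives a minimax statement for every class $\mathcal C$ of MDPs at once. The error of residual planning on $\mathcal C$ is at most the minimax risk with $N_0$ samples on $\bigcup_{\cM\in\mathcal C}\mathcal B(\cM,N_0)$. Neither the class nor its minimax rate needs to be known.

Theorem~\ref{thm:plugin} shows that the plug-in planner can still miss the benchmark at $N\asymp N_0\sqrt{H/\log N_0}$. Its proof also covers the perturbed and conservative planners of \cite{LWCC}. The cause is the bias of empirical values on cycles, which was studied for policy evaluation in \cite{MSST}. Averaging over many states removes noise but leaves this bias.

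Our neighborhood constrains each row separately. For fixed $n$ it has the usual local scale. For large $n$ it is wider than the two-point neighborhoods of \cite{KXWJ}, and we make no claim about that benchmark. Both learners sample non-adaptively. We have not optimized the exponent $C$, which is large.

\section{Other related works}\label{sec:related}

Instance-dependent bounds for policy evaluation appear in \cite{PW,LWCC,KPRWJ}. Gap-dependent guarantees for adaptive sampling appear in \cite{ZKB,AP}. Local asymptotic minimax regret for a choice between two treatments was studied in \cite{HP}. Certainty equivalence is instance-optimal for smooth tasks in linear systems \cite{WSJ}. For batch bandits, Xiao et al.\ \cite{Xiao} show that no algorithm matches, on each instance, the best minimax-optimal algorithm for that instance. This is one reason to compare over a neighborhood.

Several of our tools are borrowed. The total variance argument is from \cite{AMK}, and the leave-one-out argument is from \cite{AKY,LWCC}. The sequence \eqref{eq:tower} is a squared version of the iterated variances of \cite{LWCC}. Residual rewards are a form of reward shaping \cite{NHR}, and recentering with fresh samples is the basis of variance reduction \cite{SWWYY,JKSW}. Weighting by a determinant to remove the bias of a matrix inverse appears in \cite{DM}. Lemma~\ref{lem:level} is the standard level-one inequality \cite{OD}.

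\section{Analysis}

\subsection{Matrix notation and parameters}

For $h\in\mathbb R^{\cS}$ and $i=(s,a)$, put
\[
(Bh)_i=h(s)-\gamma P_ih,\qquad \sigma_i(h)=\gamma\sqrt{\Var_{P_i}(h)}.
\]
Let $d_s^\pi\in\mathbb R^{\cI}$ be the discounted occupancy vector of $\pi$ started at $s$. Then $\ip{d_s^\pi}{\one}=H$ and $\ip{d_s^\pi}{Bh}=h(s)$. The gap vector $\Delta=BV^\star-r\ge0$ satisfies $\Reg_s(\pi)=\ip{d_s^\pi}{\Delta}$.

For a reward perturbation $y\in\mathbb R^{\cI}$, define
\[
F_s(y)=\max_\pi\ip{d_s^\pi}{y-\Delta},\qquad c(y)=\Delta+BF(y)-y .
\]
Thus $V^\star+F(y)$ is the optimal value function of $(P,r+y)$, and $c(y)\ge0$ is its gap vector. We write $\Reg^y(\pi)$ for the error of $\pi$ in that MDP. For $R>0$ we use the norm
\[
\|y\|_R=\max_{s,\pi}\frac{\ip{d_s^\pi}{|y|}}{R+\Reg_s(\pi)} .
\]
Its basic properties are collected in Lemma~\ref{lem:basic}.

Set $\varepsilon=\mathfrak R(\cM,N_0)$ and
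\begin{gather*}
\eta=N^{-\nu/4},\qquad \iota=N^{-2},\qquad \Lambda=L^{C_1},\qquad \lambda_*=\Lambda^{4K},\qquad \Xi=\lambda_*^{20},\\
\alpha=\Lambda^2/\sqrt N,\qquad \kappa=\alpha\sqrt H,\qquad b=\lambda_*^2\alpha^2H .
\end{gather*}
The hidden constants below do not depend on $C_1$. We choose $C_1$ so that $\Lambda/L$ is much larger than all of them, and then choose $C$. Condition \eqref{eq:N} gives $\sqrt{H/N}\le\eta L^{-C/4}$. For large $C$ we therefore have
\begin{equation}\label{eq:par}
\Xi^K\kappa\le\eta,\qquad \Xi\alpha^2\le1/N_0,\qquad \eta^KH\le\iota .
\end{equation}

A quantity is \emph{negligible} if it is at most $e^{-C'L}$, where $C'$ can be made as large as needed by enlarging the hidden constants. All random variables whose expectations we take have second moments $e^{O(L)}$. Events of negligible probability thus contribute negligibly to these expectations.

\subsection{Linear certificates}

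Let $\mathcal G$ be the convex hull of the $\cS\times\cI$ matrices with rows $(d_s^\pi)_{s\in\cS}$, taken over all $\pi$. For $G\in\mathcal G$ define
\begin{equation}\label{eq:tower}
\Sigma_{ij}=\alpha^2\sigma_i^2(G_{\cdot j}),\quad v_0=\alpha^2\sigma^2(V^\star)+b^2\one,\quad v_k=\Sigma^kv_0,\quad m^2=\sum_{k=0}^{K-1}v_k,\quad f^2=v_K .
\end{equation}
Independent reward noise with variances $v_k$ moves the values through $G$. Estimating $P$ against this movement creates new noise with variances $v_{k+1}$. The profile $m$ collects these orders, and it satisfies
\begin{equation}\label{eq:self}
m^2+f^2=v_0+\Sigma m^2 .
\end{equation}
For a row vector $x$, write $|x|_m=(\sum_jx_j^2m_j^2)^{1/2}$.

Call $G$ a \emph{$\lambda$-certificate} if $G=\E\,\nabla F(\lambda m\circ g)$, where $m$ is computed from $G$ itself. Its \emph{width} is
\[
R=\|\E F(\lambda m\circ g)\|_\infty+\iota .
\]
The next lemma says that noise $y$ of profile $m$ equals the shaping term $BGy$, which affects no decision, plus a remainder controlled by $R$ and the gaps.

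\begin{lemma}\label{lem:cert}
For each $\lambda\in[1,\lambda_*]$ a $\lambda$-certificate exists. For any such certificate, the vector with entries $\tau_i=|(I-BG)_{i\cdot}|_m$ satisfies
\[
\|\tau\|_R\lesssim\sqrt L/\lambda .
\]
Moreover $\|f\|_R\lesssim\kappa L$, $\ \max_{s,\pi}\ip{d_s^\pi}{m}\lesssim\kappa LH$, and $R\le H$.
\end{lemma}

\begin{lemma}\label{lem:compare}
Let $\Lambda^4\le\lambda\le\lambda_*$. Let a $\lambda$-certificate have profile $m$ and width $R$, and let a $\lambda\Lambda^{-4}$-certificate have width $R'$. Then
\[
R'\le\|\E F(\lambda\Lambda^{-3}m\circ g)\|_\infty+\iota+\eta(R+R')/\Xi .
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:cert}. We now bound the error of the algorithm by a width, and then bound the width by $\varepsilon$.

\subsection{Analysis: residual planning}

\begin{proposition}\label{prop:upper}
Let $R$ be the width of a $1$-certificate. With probability at least $1-\delta$, we have $\Reg(\widehat\pi)\lesssim R/\Lambda$.
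\end{proposition}

Fix this certificate and write $\|\cdot\|_{[j]}=\|\cdot\|_{R+\eta^jH}$. Then $\|y\|_{[j]}\le\|y\|_{[j+1]}\le\|y\|_{[j]}/\eta$. We use two notions of regularity.
\begin{itemize}
\item A function $h\in\mathbb R^{\cS}$ is \emph{$j$-regular} if $\alpha\sigma(h)\lesssim m+z$ for some $z\ge0$ with $\|z\|_{[j]}\lesssim\kappa L$.
\item A perturbation $y\in\mathbb R^{\cI}$ is \emph{$j$-regular} if $y=Bh+z$, where $h$ is $j$-regular and $\|z\|_{[j]}\lesssim1/\Lambda$.
\end{itemize}
Both notions are preserved by sums and differences, and both get stronger as $j$ grows. The recursion has bounded size, so the hidden constants stay bounded. By Lemma~\ref{lem:basic}(a,b),
\begin{equation}\label{eq:regular}
y\text{ is $j$-regular}\quad\Longrightarrow\quad F(y)\text{ is $j$-regular and }\|c(y)\|_{[j]}\le2 .
\end{equation}

\begin{lemma}\label{lem:noise}
Let $W$ be $\ell$-regular with $\|BW\|_{[j]}\lesssim1$, and let $\xi=\gamma(\widehat P-P)W$ for a fresh $\widehat P$. Except with negligible probability, $\xi$ is $(\ell+1)$-regular and $\|\xi\|_{[j+1]}\lesssim1/\Lambda$.
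\end{lemma}
\begin{proof}
See Appendix~\ref{app:noise}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Say that $\rho$ has \emph{type $(j,\ell)$} if $\|\rho\|_{[j]}\lesssim1$ and $\rho=-\Delta+y-Bu$ for some $\ell$-regular $y$ and $u$. For such $\rho$ and any $y'$, the optimal value function $W$ of $(P,\rho+y')$ satisfies
\begin{equation}\label{eq:W}
W=F(y+y')-u,\qquad BW=\rho+y'+c(y+y').
\end{equation}
We prove the following claim by induction on $k$, ignoring events of negligible probability.

\medskip
\noindent\emph{Claim.} If $\rho$ has type $(j,j+k)$, then $\mathsf{Solve}_k(\rho)$ returns the optimal value function and an optimal policy of $(P,\rho+y')$, for some $(j+k+1)$-regular $y'$ with $\|y'\|_{[j+1]}\lesssim1/\Lambda$.

\medskip
\noindent\emph{Base case.} Let $W$ be the returned function and put $y'=\gamma(\widehat P-P)W$. The MDPs $(\widehat P,\rho)$ and $(P,\rho+y')$ have the same optimal Q-function. Since $\|\rho\|_\infty\lesssim H$, Lemma~\ref{lem:loo} gives
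\begin{equation}\label{eq:loo}
|y'|\le\alpha\sigma(W)+(\alpha^2\|W\|_\infty+N^{-4})\one .
\end{equation}
Let $R'$ be the smallest number with $R'\ge R+\eta^jH$ and $\|y'\|_{R'}\le1/2$. Lemma~\ref{lem:basic}(b) gives $\|c(y+y')\|_{R'}\le2$, so $\|BW\|_{R'}\lesssim1$ by \eqref{eq:W}. Lemma~\ref{lem:basic}(a) and \eqref{eq:loo} then give $\|y'\|_{R'}\lesssim\kappa$, which is less than $1/2$. By continuity, $R'=R+\eta^jH$. Hence $\|y'\|_{[j+1]}\lesssim\kappa/\eta\le1/\Lambda$. In particular $y'$ is $(j+1)$-regular.

\medskip
\noindent\emph{Induction step.} Let $\rho$ have type $(j,j+k+1)$. The first call returns the function $W$ in \eqref{eq:W}, with $y'$ as in the claim. By \eqref{eq:regular}, $W$ is $(j+k+1)$-regular and $\|BW\|_{[j]}\lesssim1$. The residual reward is
\[
\rho'=\rho-BW+\xi=-\Delta+(y+\xi)-B(u+W)=-c(y+y')-y'+\xi .
\]
By Lemma~\ref{lem:noise}, $\xi$ is $(j+k+2)$-regular and $\|\xi\|_{[j+1]}\lesssim1/\Lambda$. The last two expressions show that $\rho'$ has type $(j+1,j+1+k)$. The second call therefore solves $(P,\rho'+y'')$ for a $(j+k+2)$-regular $y''$ with $\|y''\|_{[j+2]}\lesssim1/\Lambda$. Adding $W$ to its value function solves $(P,\rho+\xi+y'')$. This proves the claim.

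\medskip
Finally, $r=-\Delta+BV^\star$ has type $(0,K)$, because $\alpha\sigma(V^\star)\le m$. So $\widehat\pi$ is optimal for $(P,r+y')$ with a $(K+1)$-regular $y'$. Lemma~\ref{lem:basic}(c) gives $\Reg(\widehat\pi)\lesssim(R+\eta^{K+1}H)/\Lambda\lesssim R/\Lambda$.
\end{proof}

\subsection{Analysis: the local lower bound}

\begin{proposition}\label{prop:lower}
Let $\Lambda^4\le\lambda\le\lambda_*$, and let $G$ be a $\lambda$-certificate with profile $m$ and width $R$. Then
\[
\|\E F(\lambda\Lambda^{-3}m\circ g)\|_\infty\lesssim L(\varepsilon+\eta R/\Xi).
\]
\end{proposition}

Put $\mu=\lambda/\Lambda$. We build a random $\cM'\in\mathcal B(\cM,N_0)$ that behaves like $\cM$ with centered reward noise of size $\mu m$. Tilting a row can create this much noise only if the value function varies enough over that row's successors. That variation may itself have to be created by other rows, so the order of the rows matters.

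\subsubsection{Ordering the state-action pairs}

Call $i$ \emph{free} if $m_i^2\le\Xi^Kf_i^2$. Call a non-free pair a \emph{bonus pair} if $m_i\le2b$. These two kinds of pairs have level $0$. Let $\cT$ be the set of remaining pairs, and put $\bar m^2=\sum_{k<K}\Xi^kv_k$. A pair $j\in\cT$ has level $\ell\in\{1,\dots,2K\}$ if
\[
\Xi^{(\ell-1)/2}\le\bar m_j^2/m_j^2<\Xi^{\ell/2}.
\]
We have $\Xi\,\Sigma\bar m^2\le\bar m^2+\Xi^Kf^2$. Together with \eqref{eq:self}, this gives
\begin{equation}\label{eq:contract}
(\Sigma\bar m^2)_j\le2\bar m_j^2/\Xi,\qquad(\Sigma m^2)_j\le2m_j^2\qquad(j\in\cT).
\end{equation}
Consequently, every $j$ of level $\ell\ge1$ satisfies
\begin{equation}\label{eq:layers}
\sum_{\mathrm{level}(i)\ge\ell}\Sigma_{ji}m_i^2\le2\,\Xi^{-1/2}m_j^2,\qquad
\alpha^2\sigma_j^2(V^\star)+\sum_{\mathrm{level}(i)<\ell}\Sigma_{ji}m_i^2\ge\frac{m_j^2}2 .
\end{equation}
The first inequality uses $m_i^2\le\Xi^{-(\ell-1)/2}\bar m_i^2$. The second follows from the first, \eqref{eq:self}, and $b^2<m_j^2/4$.

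\subsubsection{A random MDP with centered noise}

We draw a sign $\omega_j$ for each pair, one level at a time.

At level $0$ the signs are independent and uniform, and we put $\zeta_j=\omega_j\mu m_j$. All other entries of $\zeta$ are zero. At a bonus pair, $\cM'$ pays the bonus $\omega_jH$ with probability $\mu m_j/H$. At a free pair, $\cM'$ is left unchanged.

At a pair $j\in\cT$ we set $P_j'=P_j+\omega_jq_j/\gamma$, for a row vector $q_j$ defined below. Let $D=\gamma(P'-P)$ contain the rows chosen so far. We track the solution $e$ of $e=\zeta+D(V^\star+Ge)$, namely
\[
Z=(I-DG)^{-1},\qquad e=Z(\zeta+DV^\star).
\]
The construction comes with a stopping rule, given in Appendix~\ref{app:process}, which is triggered with negligible probability.

At the start of level $\ell\ge1$, put $h=V^\star+Ge$. A pair $j$ of this level is \emph{active} if the process has not stopped and $\alpha\sigma_j(h)\ge p_0m_j$. Here $p_0>0$ depends only on $\nu$. Set $q_j=0$ for inactive pairs, and otherwise
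\[
q_j(s')=\mu m_j\,\frac{P_j(s')\,(h(s')-P_jh)}{\Var_{P_j}(h)} .
\]
For active pairs, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:tilt}
q_jh=\mu m_j,\qquad |q_jh'|\lesssim\mu\alpha\,\sigma_j(h')\ \text{ for all }h',\qquad\chi^2(P_j'\,\|\,P_j)\lesssim\mu^2\alpha^2 .
\end{equation}

When $j$ is reached, put $\theta_j=q_jGZ_{\cdot j}$ and $a_j=q_j(V^\star+Ge)$, and draw
\[
\Pr(\omega_j=\pm1\mid\text{past})=(1\mp\theta_j)/2 .
\]
In this rule we clip $\theta_j$ to $[-\frac12,\frac12]$, and we use $\theta_j=0$ if $I-DG$ is singular. When neither convention is needed, $\det(I-DG)$ is multiplied by $1-\omega_j\theta_j$, and the Sherman--Morrison formula gives the updates
\begin{equation}\label{eq:update}
Z\leftarrow Z+t_jZ_{\cdot j}\,q_jGZ,\qquad e\leftarrow e+t_ja_jZ_{\cdot j},\qquad t_j=\frac{\omega_j}{1-\omega_j\theta_j}.
\end{equation}
The probabilities are chosen so that $t_j$ has conditional mean zero.

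Level-$0$ pairs count as active, with $q_j=0$, $t_j=\omega_j$ and $a_j=\mu m_j$. After stopping we set $t_j=0$ and freeze the tracked pair $(Z,e)$. Signs continue to be drawn by the rule above, computed from the actual matrix $D$. Thus $Z$ and $e$ are martingales, and $\E e=0$. Write $Z^{(j)}$ for the value of $Z$ just before step $j$, and put $\beta=\lambda_*^{-4}$.

\begin{lemma}\label{lem:process}
Run all levels below $\ell$, and then any fixed subset of level $\ell$ in any fixed order. The process stops with negligible probability, and the following hold.
\begin{enumerate}
\item[(a)] Before stopping, $|\theta_j|\le\frac12$ without clipping, $\|Ge\|_\infty\le H$, and $\|(I-BG)e\|_R\le\frac14$. Also $\frac12\mu m_j\le a_j\le\frac32\mu m_j$ at active pairs.
\item[(b)] For every row vector $x$, we have $\E\sum_jm_j^2\,(xZ^{(j)}-x)_j^2\le\beta^2|x|_m^2$.
\item[(c)] Each pair of level $\ell$ is active with probability at least $p_0$.
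\item[(d)] Changing the order within level $\ell$ changes the law of the signs negligibly in total variation.
\end{enumerate}
\end{lemma}

By (a), $|P_j'/P_j-1|\lesssim H\mu\alpha^2/b\le1/\lambda_*$. The bonus probabilities are at most $2\mu\lambda_*^2\alpha^2$. Hence \eqref{eq:par} and \eqref{eq:tilt} show that $\cM'\in\mathcal B(\cM,N_0)$ for every choice of signs. With Pinsker's inequality, they also show that the laws of the $N_0$ samples at $j$ under $\omega_j=1$ and $\omega_j=-1$ are within total variation $1/2$.

\begin{lemma}\label{lem:transfer}
If the process has not stopped, every policy satisfies $\Reg^e(\pi)\le2\,\Reg_{\cM'}(\pi)+8\eta R/\Xi$.
\end{lemma}

Lemmas~\ref{lem:process} and~\ref{lem:transfer} are proved in Appendices~\ref{app:process} and~\ref{app:transfer}.

\subsubsection{Proof of Proposition~\ref{prop:lower}}

\paragraph{Step 1: bounding $\E F(e)$.}
Run all levels below $\ell$, followed by a random subset $J$ of level $\ell$ that contains each pair independently with probability $p$. Let $\Psi(\ell,p)=\E F(e)$. We show that
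\begin{equation}\label{eq:halve}
\Psi(\ell,p)\le\Psi(\ell,p/2)+O(\varepsilon+\eta R/\Xi)\one .
\end{equation}

For $j\in J$, the two possible laws of the competitor's samples share a component of mass $1/2$. We can therefore generate these samples by tossing an independent fair coin and using $\omega_j$ only on heads. Let $J'\subseteq J$ be the set of heads. Given the earlier levels, the sets $J$ and $J'$, and the signs on $J'$, the competitor's policy $\widetilde\pi$ is independent of the remaining signs.

By Lemma~\ref{lem:process}(d), we may process $J'$ first at negligible cost. Unless the process stops, the final $e$ is the same function of the signs in either order. Let $e'$ be the value of $e$ after $J'$. Then $\E F(e')=\Psi(\ell,p/2)$. By the martingale property, for every $s$,
\[
\E\ip{d_s^{\widetilde\pi}}{e-\Delta}=\E\ip{d_s^{\widetilde\pi}}{e'-\Delta}\le\E F_s(e').
\]
Hence $\E F_s(e)-\E F_s(e')\le\E\,\Reg^e(\widetilde\pi)$. Apply Lemma~\ref{lem:transfer} and take the infimum over competitors to obtain \eqref{eq:halve}.

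After $O(L)$ halvings of $p$, the set $J$ is empty except with negligible probability. Sum \eqref{eq:halve} over these halvings and over the $2K+1$ levels. For the complete process this gives
\begin{equation}\label{eq:Rbar}
\bar R:=\|\E F(e)\|_\infty+\eta\iota/\Xi\lesssim L(\varepsilon+\eta R/\Xi).
\end{equation}
Here we used $\E F(e)\ge F(0)=0$.

\paragraph{Step 2: passing to Gaussian noise.}
Let $t=(t_j)_{j\in\cI}$, and define
\[
A=\E[e\,t^\top],\qquad U=\E[F(e)\,t^\top],\qquad X=\E[c(e)\,t^\top].
\]
Since $\E t=0$, we have $A=BU-X$. By Azuma's inequality, $t$ has sub-Gaussian marginals. Lemma~\ref{lem:level} then shows that row $i$ of $X$ has length $\lesssim\sqrt L\,\bar c_i$, where $\bar c=\E c(e)+\eta\iota(\Xi H)^{-1}\one$.

Since $\ip{d_s^\pi}{\E c(e)}=\Reg_s(\pi)+\E F_s(e)$, we have $\|\bar c\|_{\bar R}\le1$. Therefore $\|Xg\|_{\bar R}\lesssim L$ except with negligible probability. Lemma~\ref{lem:basic}(b) now gives
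\begin{equation}\label{eq:Ag}
\E F(Ag/\Lambda)=\E F(-Xg/\Lambda)\le2\bar R\,\one .
\end{equation}

By \eqref{eq:update} and the orthogonality of martingale differences, $A_{\cdot j}=\E[t_j^2a_jZ^{(j)}_{\cdot j}]$. Put $w_j=t_j^2a_j/(\mu m_j)$. Lemma~\ref{lem:process}(a,c) gives $0\le w_j\le6$ and $\E w_j\ge p_0/5$. For every row vector $x$,
\[
(xA)_j=\mu m_j\big(x_j\,\E w_j+\E[w_j\,(xZ^{(j)}-x)_j]\big).
\]
Lemma~\ref{lem:process}(b) therefore gives
\[
\|xA\|_2\ge\mu(p_0/5-6\beta)\,|x|_m\ge\mu|x|_m/\Lambda .
\]
So the covariance of $Ag/\Lambda$ dominates that of $\lambda\Lambda^{-3}m\circ g$. Lemma~\ref{lem:basic}(d), \eqref{eq:Rbar} and \eqref{eq:Ag} complete the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

For $0\le k\le K$, let $R_k$ be the width of a $\Lambda^{4k}$-certificate. Lemma~\ref{lem:compare} and Proposition~\ref{prop:lower} give
\[
R_{k-1}\le O(L\varepsilon+\iota)+\eta R_k .
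\]
Since $R_K\le H$ and $\eta^KH\le\iota$, we obtain $R_0\lesssim L\varepsilon+\iota$. By Proposition~\ref{prop:upper}, with probability at least $1-\delta$,
\[
\Reg(\widehat\pi)\le(\varepsilon+\iota)/2 .
\]
This proves the theorem when $\varepsilon\ge\iota$.

Suppose $\varepsilon<\iota$. We claim that every pair $i=(s,a)$ with $a\ne\pi^\star(s)$ has $\Delta_i>\iota$. If not, consider the two neighbors that differ from $\cM$ only by paying $+H$, or $-H$, at $i$ with probability $1/(2N_0)$. In the first, a policy that avoids $i$ loses at least $H/(2N_0)-\iota$. In the second, a policy that uses $i$ loses at least $H/(2N_0)$. The two data laws are within total variation $1/2$. Hence $\varepsilon\ge H/(16N_0)>\iota$, a contradiction.

Since $\Delta_{(s,\widehat\pi(s))}\le\Reg(\widehat\pi)<\iota$ for every $s$, the claim gives $\widehat\pi=\pi^\star$. \qed

\section{Discussion}

One algorithm matches the local minimax risk of every discounted MDP, up to logarithmic factors in the sample size, once $N\ge\widetilde\Omega(H^{1+\nu})$. The plug-in planner does not. Three questions remain open.
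\begin{itemize}
\item \emph{Can $\nu$ be zero?} The size of the recursion and the constants in the lower bound grow quickly with $K$. Our proof does not reach $N=\widetilde O(H)$.
\item \emph{Other models of rare events.} One could replace bonuses by rare transitions to existing states. Near the extreme values of $V^\star$ such changes are one-sided, which our construction does not handle.
\item \emph{Adaptive sampling.} We have fixed the allocation of samples. It would be useful to learn the best allocation for each instance as well.
\end{itemize}

\appendix

\section{Preliminary facts}

\begin{lemma}\label{lem:basic}
Let $R>0$, $h\in\mathbb R^{\cS}$ and $z\in\mathbb R^{\cI}$.
\begin{enumerate}
\item[(a)] For $d=d_s^\pi$, we have $\ip d{\sigma(h)}^2\le2H\|h\|_\infty\ip d{|Bh|}$. Moreover $\|h\|_\infty\le R\|Bh\|_R$ and $\|\sigma(h)\|_R\le\sqrt{2H}\,\|Bh\|_R$.
\item[(b)] $F(z+Bh)=F(z)+h$ and $c(z+Bh)=c(z)$. If $\|z\|_R\le1$, then $\|F(z)\|_\infty\le R\|z\|_R$, $\|c(z)\|_R\le2$ and $\|BF(z)\|_R\le4$.
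\item[(c)] If $y=Bh+z$ and $\|z\|_R\le\frac12$, then $\Reg(\pi)\le2\,\Reg^y(\pi)+4R\|z\|_R$ for every $\pi$.
\item[(d)] For a centered Gaussian vector $\xi$, the vector $\E F(\xi)$ is nonnegative and increases with the covariance of $\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $i=(s',a)$,
\[
\sigma_i^2(h)=\gamma^2P_ih^2-(h(s')-(Bh)_i)^2\le-(B(h^2))_i+2h(s')(Bh)_i .
\]
Sum against $d$, use $\ip d{B(h^2)}=h(s)^2\ge0$, and apply Cauchy--Schwarz. The bound on $\|h\|_\infty$ follows from $h(s)=\ip{d_s^{\pi^\star}}{Bh}$. The last bound follows from the first two.

(b) The identities follow from $\ip{d_s^\pi}{Bh}=h(s)$. Every policy has $\ip{d_s^\pi}{z-\Delta}\le R\|z\|_R$, and $\pi^\star$ attains at least $-R\|z\|_R$. Next, $c(z)\ge0$ and
\[
\ip{d_s^\pi}{c(z)}=\Reg_s(\pi)+F_s(z)-\ip{d_s^\pi}z\le2(R+\Reg_s(\pi)).
\]
Finally, $BF(z)=c(z)-\Delta+z$.

(c) Comparing $\pi$ with $\pi^\star$ gives $\Reg^y(\pi)\ge\Reg_s(\pi)-\|z\|_R(2R+\Reg_s(\pi))$.

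(d) Each $F_s$ is convex and vanishes at zero. Apply Jensen's inequality.
\end{proof}

\begin{lemma}\label{lem:loo}
Let $\|\rho\|_\infty\lesssim H$, let $\widehat P$ be fresh, and let $W$ be the optimal value function of $(\widehat P,\rho)$. Except with negligible probability,
\[
|\gamma(\widehat P-P)W|\le\alpha\sigma(W)+(\alpha^2\|W\|_\infty+N^{-4})\one .
\]
\end{lemma}

\begin{proof}
Fix $i$. Solve the empirical Bellman equations with the Q-value of $i$ frozen at a number $q$, and let $W^q$ be the resulting value function. It is independent of $\widehat P_i$. By contraction, it is $1$-Lipschitz in $q$ for the supremum norm. Also $W=W^q$ for some $|q|\lesssim H^2$. Apply Bernstein's inequality to $W^q$ on a grid of mesh $N^{-5}$, and take a union bound over the grid and over $i$. The result follows because $\alpha$ is much larger than $\sqrt{L/N}$.
\end{proof}

\begin{lemma}\label{lem:level}
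Let $\xi\ge0$ be a random variable with $\E\xi^2\le e^{O(L)}$. Let $t$ be a random vector whose unit marginals are $O(1)$-sub-Gaussian. Then $\|\E[\xi t]\|_2\lesssim\sqrt L\,\E\xi$, up to a negligible term.
\end{lemma}

\begin{proof}
For a unit vector $x$, split $\E[\xi\ip xt]$ according to whether $|\ip xt|$ exceeds a large multiple of $\sqrt L$. On that event, use Cauchy--Schwarz.
\end{proof}

\section{Proofs of auxiliary lemmas}

We use the finite family $\mathcal X$ of row vectors consisting of the coordinate vectors, the rows of $I-BG$, and the vectors $x_{i,s}=\alpha\gamma(G_{s\cdot}-P_iG)$. Note that
\begin{equation}\label{eq:tests}
\alpha^2\sigma_i^2(Gy)=\sum_sP_i(s)\,(x_{i,s}y)^2,\qquad\Sigma_{ij}=\sum_sP_i(s)\,(x_{i,s})_j^2 .
\end{equation}

\subsection{Proofs of Lemma~\ref{lem:cert} and Lemma~\ref{lem:compare}}\label{app:cert}

\paragraph{Proof of Lemma~\ref{lem:cert}.}
The map $F$ is piecewise linear, and $\nabla F\in\mathcal G$ almost everywhere. The profile $m$ is continuous in $G$ and satisfies $m\ge b>0$. Hence $G\mapsto\E\nabla F(\lambda m\circ g)$ is a continuous self-map of $\mathcal G$. Brouwer's theorem gives a certificate. The rows of $\Sigma$ sum to at most $\alpha^2H^2$, so $m\le e^{O(L)}$.

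Let $y=\lambda m\circ g$. Gaussian integration by parts gives
\[
\E[c_i(y)g_j]=-\lambda m_j(I-BG)_{ij}.
\]
By Lemma~\ref{lem:level}, $\lambda\tau\lesssim\sqrt L\,(\E c(y)+\iota H^{-1}\one)$. The vector in parentheses has $\|\cdot\|_R$-norm at most one. This proves the bound on $\tau$.

It follows that any centered Gaussian vector $\xi$ with independent coordinates and standard deviations $\lesssim m$ satisfies
\begin{equation}\label{eq:res}
\E\|(I-BG)\xi\|_{R'}\lesssim L\qquad\text{for all }R'\ge R .
\end{equation}
Take $\xi=\sqrt{v_k}\circ g$ with $k<K$. Gaussian moment equivalence gives $\sqrt{v_{k+1}}\lesssim\alpha\,\E\sigma(G\xi)$. By Lemma~\ref{lem:basic}(a) and \eqref{eq:res},
\[
\|\sqrt{v_{k+1}}\|_{R'}\lesssim\kappa\,\E\|BG\xi\|_{R'}\lesssim\kappa\big(\sqrt L\,\|\sqrt{v_k}\|_{R'}+L\big).
\]
Since $BV^\star\ge0$, we have $\|BV^\star\|_{R'}\le H/R'$, and so $\|\sqrt{v_0}\|_{R'}\lesssim\kappa H/R'$.

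With $R'=R$, iteration and \eqref{eq:par} give $\|f\|_R\lesssim\kappa L+\kappa\eta^KH/\iota\lesssim\kappa L$. With $R'=\max(R,H)$, it gives $\ip{d_s^\pi}m\lesssim\kappa LR'$ for all $s$ and $\pi$. Then $R\le O(\lambda\kappa L^{3/2})R'+\iota<R'$. So $R'=H$, which proves the last two claims. \qed

\paragraph{Proof of Lemma~\ref{lem:compare}.}
Use primes for the second certificate, and put $R^+=R+R'$. We show by induction on $k<K$ that $\sqrt{v_k'}\le C_km+z_k$, where $C_k\lesssim1$, $z_k\ge0$ and $\|z_k\|_{R^+}\lesssim\kappa L$. For $k=0$ this holds because $v_0'=v_0$.

For the step, split $\xi=\sqrt{v_k'}\circ g$ as $\xi_1+\xi_2$, where $\xi_1=\min(\sqrt{v_k'},C_km)\circ g$ and $|\xi_2|\le z_k\circ|g|$. The function $h=G'\xi-G\xi_1$ satisfies
\[
Bh=\xi_2-(I-BG')\xi+(I-BG)\xi_1 .
\]
Hence $\E\|Bh\|_{R^+}\lesssim L$ by \eqref{eq:res}. By \eqref{eq:self},
\[
\sqrt{v'_{k+1}}\lesssim\alpha\,\E\sigma(G\xi_1)+\alpha\,\E\sigma(h)\lesssim m+f+\alpha\,\E\sigma(h).
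\]
The last two terms have $\|\cdot\|_{R^+}$-norm $\lesssim\kappa L$. This completes the induction.

Summing over $k$, we can write $\lambda\Lambda^{-4}m'\circ g=y_1+y_2$. Here $y_1$ has independent Gaussian coordinates with standard deviations $\lesssim\lambda\Lambda^{-4}m$, and $\|y_2\|_{R^+}\lesssim\lambda\kappa L\|g\|_\infty$. By convexity, $F(y_1+y_2)\le\frac12F(2y_1)+\frac12F(2y_2)$. Lemma~\ref{lem:basic}(d) gives $\E F(2y_1)\le\E F(\lambda\Lambda^{-3}m\circ g)$. Lemma~\ref{lem:basic}(b) and \eqref{eq:par} give $\E F(2y_2)\le(\eta R^+/\Xi)\one$. \qed

\subsection{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

Lemma~\ref{lem:basic}(a) gives $\|W\|_\infty\lesssim R+\eta^jH\le2H$. Bernstein's inequality gives $|\xi|\le\alpha\sigma(W)+\alpha^2\|W\|_\infty\one$. Hence $\|\xi\|_{[j]}\lesssim\kappa$, and $\|\xi\|_{[j+1]}\lesssim\kappa/\eta\le1/\Lambda$.

Write $\alpha\sigma(W)\lesssim m+z$ with $\|z\|_{[\ell]}\lesssim\kappa L$. Let $\xi_1$ be the restriction of $\xi$ to the pairs with $z_i\le m_i$, and let $\xi_2=\xi-\xi_1$. Since $m\ge b\ge\alpha^2H$, we have $|\xi_2|\lesssim z$. Therefore $\|\xi_2\|_{[\ell+1]}\lesssim\kappa L/\eta\le1/\Lambda$.

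Samples from different pairs are independent. Bernstein's inequality and a union bound give, for all $x\in\mathcal X$,
\[
|x\xi_1|\lesssim\Big(\frac1\alpha\sqrt{\frac LN}+\frac{LH}{Nb}\Big)|x|_m\lesssim\frac{\sqrt L}{\Lambda^2}\,|x|_m .
\]
By Lemma~\ref{lem:cert}, $\|(I-BG)\xi_1\|_R\lesssim L/\Lambda^2$. By \eqref{eq:tests} and \eqref{eq:self}, $\alpha\sigma(G\xi_1)\le m+f$, so $G\xi_1$ is $(\ell+1)$-regular. The decomposition
\[
\xi=B(G\xi_1)+\big((I-BG)\xi_1+\xi_2\big)
\]
shows that $\xi$ is $(\ell+1)$-regular. \qed

\subsection{Proof of Lemma~\ref{lem:process}}\label{app:process}

\paragraph{The stopping rule.}
For $\cT\times\cT$ matrices use the submultiplicative norm $\|Y\|=\max_j(|Y|\bar m^2)_j/\bar m_j^2$. By \eqref{eq:contract}, the restriction $\Sigma_\cT$ of $\Sigma$ has norm at most $2/\Xi$. Fix a large constant $C_2$. Monotone iteration from zero gives a nonnegative matrix $Y$ with
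\begin{equation}\label{eq:Y}
Y=C_2L\mu^2(I+Y)\Sigma_\cT(I+Y),\qquad\|Y\|\lesssim L\mu^2/\Xi .
\end{equation}
Let $x_\ell$ be the restriction of $x$ to level $\ell$, and let $x_{\le\ell}$ be its restriction to levels $1,\dots,\ell$. The definition of the levels gives
\begin{equation}\label{eq:beta}
\sum_{\ell\ge1}\ \sum_{\mathrm{level}(j)=\ell}m_j^2\,(x_{\le\ell}^2Y)_j\le2K\,\Xi^{1/2}\|Y\|\,|x|_m^2\le\beta^2|x|_m^2 .
\end{equation}

During level $\ell$, let $e^-$ be the value of $e$ at the start of the level. We stop as soon as one of the following fails for some $x\in\mathcal X$:
\begin{align}
(xZ-x)_i^2&\le(x_{\le\ell}^2Y)_i\quad\text{for all }i\in\cT,\label{eq:S1}\\
|x(e-e^-)|&\le C_2\sqrt L\,\mu\,(|x_\ell|_m+\beta|x|_m).\label{eq:S2}
\end{align}

\paragraph{Proof of (a).}
Before stopping, \eqref{eq:tilt}, \eqref{eq:tests} and \eqref{eq:S1} give
\begin{equation}\label{eq:Gamma}
(q_jGZ_{\cdot i})^2\lesssim\mu^2\big(\Sigma_\cT(I+Y)\big)_{ji}\qquad(i,j\in\cT).
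\end{equation}
Taking $i=j$ gives $\theta_j^2\lesssim\mu^2/\Xi$. For an active $j\in\cT$, we combine \eqref{eq:S2} with \eqref{eq:contract} and \eqref{eq:layers} to get
\[
|a_j-\mu m_j|=|q_jG(e-e^-)|\lesssim\mu^2\sqrt L\,(\Xi^{-1/4}+\beta)\,m_j .
\]
This is less than $\mu m_j/2$.

Summing \eqref{eq:S2} over levels gives $|xe|\lesssim\sqrt L\,\mu|x|_m$ for $x\in\mathcal X$. Lemma~\ref{lem:cert} then gives $\|(I-BG)e\|_R\lesssim L/\Lambda$ and $\|Ge\|_\infty\lesssim\mu\kappa L^{3/2}H$. This proves (a).

\paragraph{The probability of stopping.}
The martingale $(xZ-x)_i$ has increments $t_j(xZ)_j\,q_jGZ_{\cdot i}$, where $|t_j|\le2$. By \eqref{eq:S1} and \eqref{eq:Gamma}, these increments have deterministic bounds. Up to the end of level $\ell$, the squares of the bounds sum to
\[
O(\mu^2)\big(x_{\le\ell}^2(I+Y)\Sigma_\cT(I+Y)\big)_i=\frac{O(1)}{C_2L}\,(x_{\le\ell}^2Y)_i ,
\]
where $O(1)$ does not depend on $C_2$.

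The martingale $x(e-e^-)$ has increments $t_ja_j(xZ)_j$. By \eqref{eq:S1} and \eqref{eq:beta}, the squares of their deterministic bounds sum to $O(\mu^2)(|x_\ell|_m^2+\beta^2|x|_m^2)$. The maximal form of Azuma's inequality and a union bound show that stopping has negligible probability.

\paragraph{Proof of (b).}
Fix any $x$. For $i\in\cT$, let $\psi_i=\E(xZ-x)_i^2$ at the end of level $\ell'\le\ell$. Orthogonality of increments and \eqref{eq:Gamma} give
\[
\psi\le(x_{\le\ell'}^2+\psi)\Gamma,\qquad\Gamma=C_2L\mu^2\,\Sigma_\cT(I+Y).
\]
We have $\|\Gamma\|<1$ and $Y=(I+Y)\Gamma$. Hence $\psi\le x_{\le\ell'}^2\Gamma(I-\Gamma)^{-1}=x_{\le\ell'}^2Y$. Second moments of a martingale increase with time, so \eqref{eq:beta} gives (b). Level-$0$ pairs contribute nothing, since $Z=I$ there.

\paragraph{Proof of (c).}
Suppose that each pair of level below $\ell$ is active, and is reached before stopping, with probability at least $p\gtrsim1$. For $\ell=1$ this holds with $p=1/2$. Fix $j$ of level $\ell$ and put
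\[
Q=\alpha^2\sigma_j^2(V^\star)+\mu^2\sum_{\mathrm{level}(i)<\ell}\Sigma_{ji}m_i^2 .
\]
By \eqref{eq:layers}, $Q\ge m_j^2/2$.

Regard $h=V^\star+Ge$ as a martingale for the Hilbert seminorm $\alpha\sigma_j$. Its increments are $t_ia_iGZ^{(i)}_{\cdot i}$. Summing over the steps taken before stopping, \eqref{eq:S1}, \eqref{eq:beta} and \eqref{eq:contract} give
\[
\sum_i m_i^2\,\alpha^2\sigma_j^2\big(G(Z^{(i)}-I)_{\cdot i}\big)\le\beta^2(\Sigma m^2)_j\le4\beta^2Q .
\]
Recall that $\mu\beta\le1/\Lambda$. By (a), the quadratic variation of $h$, including its initial value, is at most a universal multiple of $Q$. Its expectation is at least a universal multiple of $pQ$.

Burkholder's inequality gives $\E[\alpha^4\sigma_j^4(h)]=O(Q^2)$ with a universal constant. The Paley--Zygmund inequality then gives a universal $c_0\in(0,1)$ such that, at the start of level $\ell$,
\[
\Pr\big(\alpha^2\sigma_j^2(h)\ge c_0\,p\,m_j^2\big)\ge2c_0p^2 .
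\]
Define $p_0$ by applying the map $p\mapsto c_0p^2$ to $1/2$ a total of $2K$ times. Induction on $\ell$ proves (c). The factor $2$ absorbs the probability of stopping.

\paragraph{Proof of (d).}
Consider two orders that differ by a swap of adjacent pairs. The sampling rule depends only on the set of earlier pairs and their signs. So the probabilities of a given sign vector under the two orders differ only in the two factors for the swapped pairs.

Suppose that no clipping or singularity occurs at these two steps in either order. Then both products of factors equal one quarter of the ratio of $\det(I-DG)$ after and before the two steps. In all cases each factor lies in $[\frac14,\frac34]$, so the two laws are within a factor $9$ of each other. By (a), the exceptional sign vectors therefore have negligible probability under both laws. Any two orders are joined by at most $n^2$ adjacent swaps. \qed

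\subsection{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}

Put $h=V^\star+Ge$ and $z=(I-BG)e$. Let $\zeta^{\mathrm f}$ be the restriction of $\zeta$ to the free pairs. By Lemma~\ref{lem:cert}, $\|\zeta^{\mathrm f}\|_R\lesssim\mu\,\Xi^{K/2}\kappa L$.

Fix $\pi$, and subtract $h$ from its values in both models. In $(P,r+e)$, what remains is the value of the reward $z-\Delta$ under $P$. Since $e=\zeta+Dh$, what remains in $\cM'$ is the value $W$ of the reward $\rho=z-\Delta-\zeta^{\mathrm f}$ under $P'$.

On the pairs used by $\pi$, we have $BW=\rho+DW$. Let
\[
u=\max_s\ip{d_s^\pi}{|\rho|}\lesssim R+\Reg(\pi),\qquad u'=\max_s\ip{d_s^\pi}{|DW|}.
\]
Then $\|W\|_\infty\le u+u'$. By \eqref{eq:tilt} and Lemma~\ref{lem:basic}(a), $u'\lesssim\mu\kappa(u+u')$, and hence $u'\lesssim\mu\kappa u$. By \eqref{eq:par}, the values of $\pi$ in the two models differ by at most
\[
u'+\|\zeta^{\mathrm f}\|_R(R+\Reg(\pi))\le\frac\eta\Xi\,(R+\Reg(\pi))\le\frac{2\eta}\Xi\,(R+\Reg^e(\pi)).
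\]
The last step uses Lemma~\ref{lem:basic}(c) and $\|z\|_R\le\frac14$. Apply this bound to $\pi$ and to an optimal policy of $(P,r+e)$. We get
\[
\Reg^e(\pi)\le\Reg_{\cM'}(\pi)+\frac{2\eta}\Xi\,(2R+\Reg^e(\pi)),
\]
and the lemma follows. \qed

\section{Proof of Theorem~\ref{thm:plugin}}

All constants in this section are universal.

\paragraph{The instance.}
Only the root state has a choice of action. Its two actions have reward zero. The first leads uniformly to $x_1,\dots,x_N$, and the second leads uniformly to $x_1',\dots,x_N'$. State $x_j$ has reward one. With probability $p=1/H$ it moves to its own absorbing state of reward zero, and otherwise it stays. Its value is $\psi(p)=1/(1-\gamma+\gamma p)\ge H/2$.

Let $\widehat p\sim\mathrm{Binomial}(N,p)/N$, and put $\beta=\E\psi(\widehat p)-\psi(p)$. Each $x_j'$ is absorbing, with its reward chosen so that its value is $\psi(p)+\beta/2$. This reward lies in $[0,1]$.

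\paragraph{The plug-in planner.}
An exact second-order expansion gives $\beta=\gamma^2\psi(p)^2\,\E[(\widehat p-p)^2\psi(\widehat p)]$. Let $v=p(1-p)/N$. Since $\E(\widehat p-p)^3\le v/N$, we have
\[
\E[(\widehat p-p)^2/\psi(\widehat p)]\le v\,(2/H+1/N)\le3v/H .
\]
Cauchy--Schwarz now gives $\beta\ge\gamma^2\psi(p)^2\,vH/3\ge\gamma^3H^2/(12N)$.

The function $\psi$ is $H^2$-Lipschitz, so $\Var\,\psi(\widehat p)\le H^3/N$. The empirical Q-value of the first action therefore has mean $\gamma(\psi(p)+\beta)$ and variance at most $2H^3/N^2$. The empirical Q-value of the second action is exact. By Chebyshev's inequality, the first exceeds the second by at least $\gamma\beta/4$ with probability $1-O(1/H)\ge1/2$. The planner then loses $\gamma\beta/2$.

The modifications in \cite{LWCC} act at a scale $O(N^{-5})$ per reward on this instance. They do not change the decision.

\paragraph{A competitor.}
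In any neighbor, each exit probability is within $\sqrt{p/N_0}$ of $p$, and each mean bonus is at most $H/N_0$ in absolute value. So the values of all $x_j$ and $x_j'$ move by $O(H^{3/2}/\sqrt{N_0})$.

Let $T=\lceil H\log N_0\rceil\le N_0$. Using disjoint blocks of samples, simulate $\lfloor N_0/T\rfloor$ independent rollouts of length $T$ from each of these states. A rollout has second moment $O(H^2)$ and bias $O(H/N_0)$. The resulting value estimates are independent across states, with variance $O(H^2T/N_0)$.

For each root action, average the bonus plus $\gamma$ times the estimated value of the successor over its $N_0$ samples. The squares of the empirical successor frequencies have expected sum $O(1/N_0)$. Hence the mean squared error is
\[
O\Big(\frac{H^2}{N_0^2}+\frac{H^3}{N_0^2}+\frac{H^2T}{N_0^2}\Big)=O\Big(\frac{H^3\log N_0}{N_0^2}\Big).
\]
Choosing the action with the larger estimate loses at most the sum of the two absolute errors. This gives the bound on $\mathfrak R(\cM,N_0)$. \qed

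\end{document}
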